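\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Generalized Graphon Process: Convergence of Graph Frequencies from Closed Walks of Length Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized graphon processes are a model of growing sparse graphs. Jian, Ji and Tay showed that their adjacency eigenvalues, divided by the square root of twice the number of edges, converge to the normalized eigenvalues of the graphon. The known arguments rest on a graph limit theorem, either for all cycle densities or in stretched cut distance. We give a short direct proof that uses no graph limit theory and no approximation of the graphon. One expected count of closed walks of length four gives three approximate identities linking the adjacency matrix to the graphon operator. A dimension count turns these into a bound on every eigenvalue. The proof needs only two moments of the degree function and gives an optimal rate of convergence.
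\end{abstract}

\begin{IEEEkeywords}
Generalized graphons, sparse random graphs, graph frequencies, rate of convergence.
\end{IEEEkeywords}

\section{Introduction}\label{sect:intro}

In graph signal processing, a filter is specified by its response at the graph frequencies, that is, at the eigenvalues of the adjacency matrix. Transferring a filter from a small graph to a large one therefore depends on how these eigenvalues behave as the graph grows. For dense graphs, graphon theory gives the answer \cite{Lov:12}. For sparse graphs, a natural model is the graphon process on a $\sigma$-finite feature space \cite{BCCH:18,VR:15}. Jian, Ji and Tay \cite[Theorem 1]{JJT:23} proved that its normalized frequencies converge when the degree function of the graphon lies in $L^p$ for all $p\geq1$.

Two routes to this result are available. The paper \cite{JJT:23} imports the almost sure convergence of the cycle densities of all lengths from \cite[Proposition 30]{BCCH:18}. It then recovers the eigenvalues from their power sums by a diagonal subsequence argument and an induction. The later paper \cite[Theorem 1]{JJT:24} shows that convergence in stretched cut distance implies convergence in operator norm, up to measure-preserving maps. With Weyl's inequality, this reduces the result to the convergence of the process in stretched cut distance \cite[Theorem 28]{BCCH:18}. On both routes, the probabilistic work lies in the imported theorem. Direct arguments exist for the related problems of indefinite kernel matrices \cite{KG:00,Ara:18} and random principal submatrices \cite{BDDMR:21,SW:24}. They split the kernel into a part of low rank and a remainder, and analyze each separately.

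We instead compare the rescaled adjacency matrix $A$ with the graphon operator $T$ through the operator $R$ obtained by sampling only one variable of the graphon. A sum over the vertices approximates an integral over the features, so
\begin{align}\label{eq:idea}
A^2\approx R^*R,\qquad RA\approx TR,\qquad RR^*\approx T^2 .
\end{align}
The outer relations match the sizes of the eigenvalues, and the middle one matches their signs. This leads to the following contributions.
\begin{enumerate}
\item We prove the theorem of \cite{JJT:23} from the moment formula for Poisson processes, the spectral theorem and Cauchy interlacing. The only probabilistic computations are the variance of the number of edges and the mean weight of the closed walks of length four.
\item The same proof bounds the error at every finite time, uniformly over the frequencies and with the optimal order of decay. The bound also lets us remove the degree hypothesis for integrable graphons.
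\end{enumerate}

Several ingredients are borrowed. Passing between $R^*R$ and $RR^*$ is the device used for singular values of sampled matrices in \cite{FKV:04} and for positive definite kernels in \cite{RBD:10}. The paper \cite{Post:06} compares spectra on different Hilbert spaces through an approximately intertwining map, which there is nearly unitary, whereas our $R$ is compact. The estimate \eqref{eq:residual} below is the residual argument of Davis and Kahan \cite{DK:70}. Our use of subsequences, monotonicity and truncation follows classical proofs of the strong law of large numbers, such as \cite{Ete:81}. What we add is the observation that all three relations in \eqref{eq:idea} follow from one count, and that they suffice.

Section~\ref{sect:model} recalls the model, and Section~\ref{sect:conv} contains the theorem with its complete proof. Section~\ref{sect:rate} records two by-products, and Section~\ref{sect:conc} concludes.

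\emph{Notations.} The edge set of a graph $G$ is $E(G)$, and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. For a compact self-adjoint operator $B$ and $j\geq1$, let $\lambda_j(B)$ be its $j$th largest positive eigenvalue, counted with multiplicity, or $0$ if there are fewer than $j$. Put $\lambda_{-j}(B)=-\lambda_j(-B)$. For a finite graph $G$, the numbers $\lambda_j(G)$ are those of its adjacency matrix.

\section{Generalized Graphon Process and Its Moments}\label{sect:model}

This section describes the process, following \cite{BCCH:18,JJT:23}, and states the formula with which we compute expectations.

\subsection{Generalized Graphon Process}

\begin{Assumption}\label{asp}
The feature space $(S,\mathcal S,\mu)$ is a $\sigma$-finite Borel measure space. The graphon $W:S\times S\to[0,1]$ is symmetric and measurable, with $0<\|W\|_1<\infty$.
\end{Assumption}

Let $\Gamma$ be a Poisson process on $[0,\infty)\times S$ with intensity $\mathrm{d}t\otimes\mu$. Each point $v=(t_v,x_v)$ is a vertex with birth time $t_v$ and feature $x_v$. Given $\Gamma$, each pair of distinct vertices $u,v$ is joined independently with probability $W(x_u,x_v)$. Let $\tilde V_t=\{v:t_v\leq t\}$, and let $G_t$ be the graph induced on $\tilde V_t$ with its isolated vertices deleted. The family $(G_t)_{t\geq0}$ is the \emph{generalized graphon process}. For $s\leq t$, the graph $G_s$ is an induced subgraph of $G_t$.

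\subsection{Moment Formula}

For measurable $g:S^k\to[0,\infty]$, the multivariate Mecke equation \cite[Chapter 4]{LP:17} gives
\begin{align}\label{eq:mecke}
\E\sum_{\substack{v_1,\dots,v_k\in\tilde V_t\\ \text{distinct}}} g(x_{v_1},\dots,x_{v_k})=t^k\int_{S^k}g\ud\mu^k .
\end{align}
The summand may also be multiplied by indicators of distinct edges $v_iv_l$, since conditioning on $\Gamma$ replaces each of them by $W(x_{v_i},x_{v_l})$. In particular, $2|E(G_t)|$ has mean $t^2\|W\|_1$, so almost surely every $G_t$ is finite.

\section{Convergence of Graph Frequencies}\label{sect:conv}

We now state and prove the convergence theorem. Define the graphon operator on $L^2(S)$ and the degree function by
\begin{align*}
(Tf)(x)=\int_S W(x,y)f(y)\ud\mu(y),\qquad D_W(x)=\int_S W(x,y)\ud\mu(y).
\end{align*}
The operator $T$ is self-adjoint, and it is Hilbert--Schmidt because $W^2\leq W$. We write $\lambda_j(W)=\lambda_j(T)$.

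\begin{Theorem}\label{thm:main}
Suppose that Assumption~\ref{asp} holds and $D_W\in L^2(S)$. Then almost surely, for every $j\in\mathbb Z\setminus\{0\}$,
\begin{align}\label{eq:main}
\lim_{t\to\infty}\frac{\lambda_j(G_t)}{\sqrt{2|E(G_t)|}}=\frac{\lambda_j(W)}{\sqrt{\|W\|_1}} .
\end{align}
\end{Theorem}

Since $\|D_W\|_1=\|W\|_1$, we use only the cases $p=1,2$ of the hypothesis in \cite[Theorem 1]{JJT:23}. The condition $\|W\|_1>0$ is needed for \eqref{eq:main} to make sense.

\begin{proof}
For $t>0$, put
\begin{align*}
\sigma_t^2=\frac{4\|D_W\|_2^2}{t}+\frac{2\|W\|_1}{t^2}.
\end{align*}

\emph{Step 1: closed walks of length four.} Fix $t$ and write $V=\tilde V_t$. Extend $\mu$ to a measure $\nu$ on the disjoint union $V\sqcup S$ by giving each vertex mass $1/t$. On this union, define a symmetric kernel by
\begin{align*}
K(u,v)=\mathbf 1\{uv\text{ is an edge}\},\qquad K(x,v)=W(x,x_v),\qquad K(x,y)=W(x,y),
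\end{align*}
where $u,v\in V$ and $x,y\in S$. By \eqref{eq:mecke}, $\E\int K^2\ud\nu^2\leq4\|W\|_1$. Almost surely, then, these three blocks are the kernels of Hilbert--Schmidt operators
\begin{align*}
A:L^2(V)\to L^2(V),\qquad R:L^2(V)\to L^2(S),\qquad T:L^2(S)\to L^2(S).
\end{align*}
Isolated vertices contribute only zero eigenvalues, so $\lambda_j(A)=\lambda_j(G_t)/t$. We claim that
\begin{align}\label{eq:eps}
\varepsilon:=\max\big\{\|A^2-R^*R\|_{\HS},\ \|RA-TR\|_{\HS},\ \|RR^*-T^2\|_{\HS}\big\}
\end{align}
satisfies $\E\,\varepsilon^2\leq3\sigma_t^2$.

For $X_1,\dots,X_4\in\{V,S\}$, let
\begin{align*}
N_{X_1X_2X_3X_4}=\int_{X_1\times X_2\times X_3\times X_4}K(z_1,z_2)K(z_2,z_3)K(z_3,z_4)K(z_4,z_1)\ud\nu^4 ,
\end{align*}
and let $c=N_{SSSS}=\|T^2\|_{\HS}^2<\infty$. We compute the mean by \eqref{eq:mecke}. The tuples in which no vertex occurs twice contribute exactly $c$, whatever the $X_i$ are, because the mass $1/t$ of each vertex cancels a factor $t$. Since $K(v,v)=0$ on $V$, a vertex can be repeated in a nonzero term only as $z_1=z_3$ or as $z_2=z_4$.
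\begin{itemize}
\item If only the first repetition occurs, the integrand is at most $K(z_1,z_2)K(z_1,z_4)$ and one factor $1/t$ is left over. The contribution is at most $\|D_W\|_2^2/t$. The same bound holds if only the second occurs.
\item If both occur, the integrand is $K(z_1,z_2)$ and two factors $1/t$ are left over. The contribution is at most $\|W\|_1/t^2$.
\end{itemize}
Hence
\begin{align}\label{eq:walks}
c\leq\E\,N_{X_1X_2X_3X_4}\leq c+\sigma_t^2/2 .
\end{align}
The three differences in \eqref{eq:eps} all have the kernel
\begin{align*}
(z_1,z_3)\mapsto\int_VK(z_1,z)K(z,z_3)\ud\nu(z)-\int_SK(z_1,z)K(z,z_3)\ud\nu(z),
\end{align*}
taken on $X\times Z=V\times V$, $S\times V$ and $S\times S$, respectively. Its squared $L^2$ norm on $X\times Z$ is $N_{XVZV}-2N_{XVZS}+N_{XSZS}$, whose mean is at most $\sigma_t^2$ by \eqref{eq:walks}. This proves the claim.

\emph{Step 2: a dimension count.} We show, using only the compactness and self-adjointness of $A$ and $T$, that
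\begin{align}\label{eq:det}
|\lambda_j(A)^2-\lambda_j(T)^2|\leq4\varepsilon\qquad\text{for all }j\neq0 .
\end{align}
Replacing $(A,R,T)$ by $(-A,R,-T)$ or by $(T,R^*,A)$ does not change $\varepsilon$. So we may assume that $j\geq1$ and $a:=\lambda_j(A)>b:=\lambda_j(T)\geq0$.

Take orthonormal $f_1,\dots,f_j$ with $Af_i=a_if_i$ and $a_i\geq a$. Let $Q$ be the spectral projection of $T$ for $(-\infty,b]$. It commutes with $T$, and $a_i-T\geq a-b$ on its range, so
\begin{align}\label{eq:residual}
(a-b)\|QRf_i\|\leq\|(a_i-T)QRf_i\|=\|Q(RA-TR)f_i\| .
\end{align}
The range of $Q$ has codimension at most $j-1$. Hence some unit vector $f$ in the span of $f_1,\dots,f_j$ satisfies $Rf=QRf$. By the Cauchy--Schwarz inequality and \eqref{eq:residual}, $\|Rf\|^2\leq\sum_i\|QRf_i\|^2\leq\varepsilon^2/(a-b)^2$. Therefore
\begin{align*}
a^2\leq\|Af\|^2=\|Rf\|^2+\langle(A^2-R^*R)f,f\rangle\leq\frac{\varepsilon^2}{(a-b)^2}+\varepsilon .
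\end{align*}
If $a(a-b)>2\varepsilon$, the right side is less than $a^2/4+a^2/2$, which is impossible. Thus $a^2-b^2\leq2a(a-b)\leq4\varepsilon$, proving \eqref{eq:det}. Together with Step 1, this gives
\begin{align}\label{eq:rate}
\E\sup_{j\neq0}\left(\frac{\lambda_j(G_t)^2}{t^2}-\lambda_j(W)^2\right)^2\leq48\,\sigma_t^2 .
\end{align}

\emph{Step 3: passing to the limit.} Two oriented edges share no endpoint, exactly one (in four ways), or both (in two ways). So \eqref{eq:mecke} gives $\E(2|E(G_t)|)^2=t^4\|W\|_1^2+4t^3\|D_W\|_2^2+2t^2\|W\|_1$, that is,
\begin{align}\label{eq:edges}
\E\left(\frac{2|E(G_t)|}{t^2}-\|W\|_1\right)^2=\sigma_t^2 .
\end{align}
Let $(Y_t,y)$ stand for either $(\lambda_j(G_t)^2,\lambda_j(W)^2)$ or $(2|E(G_t)|,\|W\|_1)$. Since $\sum_{n\geq1}\sigma_{n^2}^2<\infty$, the bounds \eqref{eq:rate} and \eqref{eq:edges} show that $\sum_n(Y_{n^2}/n^4-y)^2$ has finite mean. Hence $Y_{n^2}/n^4\to y$ almost surely.

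Moreover, $Y_t$ is nondecreasing in $t$. This is clear for the number of edges. For the eigenvalues it is Cauchy interlacing: if $H$ is an induced subgraph of $G$, then $|\lambda_j(H)|\leq|\lambda_j(G)|$. For $n^2\leq t\leq(n+1)^2$ we thus have
\begin{align*}
\frac{Y_{n^2}}{(n+1)^4}\leq\frac{Y_t}{t^2}\leq\frac{Y_{(n+1)^2}}{n^4},
\end{align*}
and so $Y_t/t^2\to y$ almost surely. Divide the two limits and take square roots. As $\lambda_j(G_t)$ and $\lambda_j(W)$ are both nonnegative for $j>0$ and both nonpositive for $j<0$, we obtain \eqref{eq:main}, simultaneously for the countably many $j$.
\end{proof}

\section{Rate of Convergence and Integrable Graphons}\label{sect:rate}

This section draws two consequences from \eqref{eq:rate} and \eqref{eq:edges}, neither of which is needed for Theorem~\ref{thm:main}. First, if $\lambda_j(W)\neq0$, factoring the difference of squares in \eqref{eq:rate} gives
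\begin{align}\label{eq:rate2}
\E\left(\frac{\lambda_j(G_t)}{t}-\lambda_j(W)\right)^2\leq\frac{48\,\sigma_t^2}{\lambda_j(W)^2}=O(1/t).
\end{align}
No smoothness of $W$ and no gap between eigenvalues is required.

\begin{Example}
Let $W=1$ on $[0,1]^2$, with Lebesgue measure. Then $\lambda_1(W)=1$ and $\lambda_1(G_t)=\max\{|\tilde V_t|-1,0\}$, where $|\tilde V_t|$ is Poisson with mean $t$. For $j=1$, the left side of \eqref{eq:rate2} is asymptotic to $1/t$. So the order $1/t$ in \eqref{eq:rate} and \eqref{eq:rate2} cannot be improved in general.
\end{Example}

Second, the hypothesis $D_W\in L^2$ can be dropped. This can also be reached by the cut distance route of Section~\ref{sect:intro}, but our bounds give it directly.

\begin{Corollary}
The conclusion of Theorem~\ref{thm:main} holds under Assumption~\ref{asp} alone.
\end{Corollary}

\begin{proof}
Let $W_t(x,y)=W(x,y)\mathbf 1\{D_W(x)\leq t,\ D_W(y)\leq t\}$, and obtain $G'_t$ from $G_t$ by deleting the vertices with $D_W(x_v)>t$. Up to isolated vertices, $G'_t$ is the graph generated by $W_t$ at time $t$. The proofs of \eqref{eq:rate} and \eqref{eq:edges} did not use $\|W\|_1>0$, so both apply to $(G'_t,W_t)$. Writing $\sigma_t'$ for the corresponding value of $\sigma_t$, we have
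\begin{align*}
(\sigma_t')^2\leq\frac4t\int_{\{D_W\leq t\}}D_W^2\ud\mu+\frac{2\|W\|_1}{t^2},
\qquad
\mathbb P(G'_t\neq G_t)\leq t\,\mu\{D_W>t\}.
\end{align*}
Fix $\rho>1$. Both bounds are summable along $t=\rho^n$, $n\geq0$, because $D_W\in L^1$ and, for every $d\geq0$,
\begin{align*}
\sum_{n:\,\rho^n\geq d}\frac{d^2}{\rho^n}+\sum_{n:\,\rho^n<d}\rho^n\leq\frac{2\rho}{\rho-1}\,d .
\end{align*}
By dominated convergence, $W_t\to W$ in $L^1$ and in $L^2$. Weyl's inequality then gives $|\lambda_j(W_t)-\lambda_j(W)|\leq\|W_t-W\|_2\to0$. With $(Y_t,y)$ as in Step 3, summability and the Borel--Cantelli lemma yield $Y_t/t^2\to y$ almost surely along $t=\rho^n$. By monotonicity, every limit point of $Y_t/t^2$ as $t\to\infty$ lies in $[\rho^{-2}y,\rho^2y]$. Let $\rho$ decrease to $1$ along a sequence, and finish as in Step 3.
\end{proof}

\section{Conclusion}\label{sect:conc}

The convergence of graph frequencies found by Jian, Ji and Tay follows from one expected count of closed walks, a dimension count and monotonicity in time. The randomness of the features and of the edges is handled in a single computation, which also gives the optimal rate. Since $R$ maps graph signals to graphon signals, the relation $RA\approx TR$ may also be useful for quantitative results on the transfer of filters between sparse graphs.

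\end{document}
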